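# Tolerant Sorting with Optimal Dislocation up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose we must sort $n$ keys when each comparison is wrong independently with probability at most $p$, for a known constant $0<p<1/2$, and asking again returns the same answer. How close to its true rank can every key be placed? Earlier work gives the order of magnitude, $\log n$. Let $\delta$ be the allowed failure probability, with $n^{-O(1)}\le\delta\le1/2$, and put $L=\ln(n/\delta)$. We

- place every key within $\dfrac{L-\frac12\ln L}{\ln\frac1{4p(1-p)}}+O(1)$ positions of its rank, by a randomized algorithm running in $O(n\log n)$ time,
- prove that no algorithm improves on this by more than an additive constant when the error probabilities equal $p$,
- determine the leading constant of the worst-case number of comparisons this task requires.

The same algorithm has total dislocation $O(n)$, and its number of comparisons is optimal within a factor $1+\gamma$, for any fixed $\gamma>0$.

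## 1 Introduction

A comparison-based sorting algorithm sees its input only through an oracle that reports which of two keys is smaller. We consider an oracle whose mistakes are *persistent*. Each pair of keys has one answer, fixed in advance. It is wrong with probability at most $p$, independently of all other pairs, and the probability may differ from pair to pair. We write $x<_E y$ if $x$ is reported to be smaller than $y$.

Exact sorting is impossible in this model, so one measures the *dislocation* of a key, the distance between its output position and its rank. This raises two questions. What is the smallest achievable maximum dislocation? And how much time, and how many comparisons, does it take to achieve it?

**Previous work.** Braverman and Mossel [1] studied the case of equal error probabilities. They obtained maximum dislocation $O(\log n)$ and total dislocation $O(n)$ in polynomial time. Klein, Penninger, Sohler and Woodruff [9, Theorem 3.1] obtained maximum dislocation $O(\log n)$ in $O(n^2)$ time for $p\le1/20$, with failure probability $n^{-8}$.

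Geissmann, Leucci, Liu and Penna proved that the orders $\log n$ and $n$ are optimal [4], and attained both in $O(n\log n)$ time [5, 6]. Their latest algorithm requires $p<1/4$ when all error probabilities are equal, and $p<1/11$ when $p$ is only an upper bound. These results determine the dislocation and the number of comparisons up to constant factors.

If repeated comparisons give independent answers, exact sorting is possible [3]. Gu and Xu [7] found the leading constant of the number of comparisons in that model.

**Our results.** Put $q=1-p$ and $L=\ln(n/\delta)$, and define

$$I=\ln2+p\ln p+q\ln q,\qquad J=(q-p)\ln\frac qp,$$

$$D^*=\frac{L-\frac12\ln L}{\ln(1/(4pq))},\qquad Q^*=\frac{n\ln n}{I}+\frac{nL}{J}.$$

Fix $p\in(0,1/2)$ and $A,\gamma>0$, and let $n^{-A}\le\delta\le1/2$. Theorem 5.1 gives a randomized algorithm that knows $p$ and $\delta$, takes $O(n\log n)$ time, and compares at most $(1+\gamma)Q^*$ pairs for large $n$. With probability at least $1-\delta$, it has maximum dislocation $D^*+O(1)$ and total dislocation $O(n)$. For the parameters of [9], $D^*\approx5.42\ln n$.

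Theorems 6.1 and 6.2 give matching lower bounds when all error probabilities equal $p$. Maximum dislocation $D^*-O(1)$ is unavoidable. Moreover, even maximum dislocation $n^{o(1)}$ requires $(1-o(1))Q^*$ comparisons in the worst case. We make no attempt to control the constants in the $O(\cdot)$ terms, which are large.

The upper bound rests on two ideas. In Section 2 we estimate ranks so that the number of keys on the wrong side of any cut has bounded exponential moments of every order, *even after conditioning on all comparisons of any one key*. In Section 5 we place each doubtful key by balancing its best positions on the left against its best positions on the right. A key is then off by $D$ essentially only if a position at distance $2D$ looks as good as the true one. Sections 3 and 4 keep the number of comparisons down.

Several ingredients are borrowed. Halving the uncertainty in rounds and counting conflicts come from [9], and analyzing such rounds by a local invariant comes from [4]. The union bound over orders with many inversions is as in [1]. Lemma 4.1 adapts classical weighted-median search [2, 8, 10]. From Gu and Xu [7] we take the plan of distributing keys among pivots and then trimming the buckets, and the division of comparisons into two kinds in Theorem 6.2. For $\delta=n^{-o(1)}$, the leading constant of $Q^*$ equals theirs.

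**Conventions.** Throughout, $n$ is sufficiently large, and constants may depend on $p,A,\gamma$. Reading an answer or drawing a random integer takes unit time. A pair counts as one comparison however often its answer is read. We write $\rho=2\sqrt{pq}$, $\ell=\lceil L\rceil$ and $a^+=\max(a,0)$. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$.

We use the inequalities of Chernoff, Hoeffding and Azuma, and two others.

- *McDiarmid.* If a function of independent variables changes by at most $c_i$ when variable $i$ changes, it exceeds its mean by $a$ with probability at most $\exp(-2a^2/\sum c_i^2)$.
- *Dvoretzky–Kiefer–Wolfowitz (DKW).* The empirical distribution function of $s$ independent samples deviates somewhere by more than $a$ from the true one with probability at most $2e^{-2sa^2}$.

## 2 Estimating Ranks

We are given $m\le n$ keys, chosen independently of the errors among them. In the analysis we name them $1,\dots,m$ by rank. An *estimate* is a map $r$ from the keys to $\{1,\dots,m\}$, not necessarily injective. It is *$W$-accurate* if $|r(y)-y|\le W$ for all $y$. Its *cut error* at an integer $t$ is

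$$\operatorname{err}(t)=|\{y: y\le t<r(y)\ \text{ or }\ r(y)\le t<y\}|.$$

Let $\xi_y(z)$ be $1$ if $y<_Ez$, $-1$ if $z<_Ey$, and $0$ if $z=y$. For integers $z$ outside $\{1,\dots,m\}$, let $\xi_y(z)$ be the sign of $z-y$. Define $f_y$ on the integers by

$$f_y(y)=0,\qquad f_y(u)-f_y(u-1)=\xi_y(u).$$

Up to an additive constant, $f_y(u)$ counts the answers that conflict with placing $y$ just after $u$. For $k\ge1$, the value $f_y(y+k)$ is a sum of $k$ independent signs, each positive with probability at least $q$. The value $f_y(y-k)$ is a sum of $k-1$ such signs.

Let $\mathcal F_x$ denote the answers to all comparisons involving $x$. A nonnegative random variable $Z$ is *light* if for every $\alpha>0$ there is a constant $C_\alpha$ such that

$$\mathbf E[e^{\alpha Z}\mid\mathcal F_x]\le C_\alpha\quad\text{for every key }x.$$

The constants must be uniform in $n$, $m$ and all indices. We use three elementary facts.

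- Constant multiples and sums of constantly many light variables are light, by Hölder's inequality.
- A sum of indicators is light if, given any $\mathcal F_x$, all but at most one of them are independent with total mean $O(1)$.
- If $Z$ is light and $\beta>0$ is a constant, then $Z\le\beta L$ is overwhelming.

**The algorithm.** Set

$$\lambda=\frac{q-p}2,\quad K=2+\lceil6/\lambda\rceil,\quad \Lambda=2K+10,\quad \varepsilon=\frac\lambda{20},\quad \eta=\frac{\varepsilon}{12K}.$$

Choose a sufficiently large constant $s$, in particular with $(12\Lambda)^s\,s!\,\rho^{\eta^2s^2}\le1/400$. Then choose a sufficiently large constant power of two $w_0$.

The input consists of a power of two $W\le2m$ and an estimate $r$, which may depend arbitrarily on the errors. We use $k_w=\lceil\ln^2w\rceil$ unless stated otherwise. The analysis in this section also holds for larger $k_w$.

**Refine**$(r,W)$. For each *scale* $w=W,W/2,\dots,w_0$, do the following for all keys $y$ simultaneously.

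1. Let $U=\{z:|r(z)-r(y)|\le Kw\}$ and $a=|\{z:r(z)<r(y)-Kw\}|$.
2. Produce $k_w$ independent *votes*. For one vote, draw $s$ keys uniformly and independently from $U$. If two coincide, vote arbitrarily. Otherwise find an order of them that contradicts the fewest answers. Choose a prefix of this order, of length $j\in\{0,\dots,s\}$, that minimizes the sum of $\xi_y$. Vote $a+\lceil j|U|/s\rceil$.
3. Replace $r(y)$ by the median vote, clipped to $[r(y)-w,r(y)+w]\cap[1,m]$.

With one counting sort per round, the time is $O(m\sum_wk_w)$. From the start of round $w$ onwards, an estimate moves by less than $2w$ in total. Running Refine *from scratch* means taking $r\equiv1$ and $m\le W<2m$.

**Analysis.** At the start of round $w$, call $y$ *good* if $|r(y)-y|\le w$, and *bad* otherwise. Its *span* is the closed interval between $y$ and $r(y)$. Let $H(t,w)=[t-\Lambda w,t+\Lambda w]$. There are three sources of trouble.

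First, $y$ is *irregular at $w$* if $f_y(u)<\lambda|u-y|$ for some $u$ with $\varepsilon w\le|u-y|\le Kw$. Conditioning on $\mathcal F_x$ with $x\ne y$ fixes one step of $f_y$. By Hoeffding's inequality, the conditional probability of irregularity is $O(e^{-cw})$ for a constant $c>0$.

Second, an $s$-tuple of distinct keys is *misleading* if some order of its keys has at least $(\eta s)^2$ inverted pairs, at least half of which are answered wrongly. For a fixed tuple this has probability at most $s!\rho^{\eta^2s^2}$, by the Chernoff bound. Call $(t,w)$ *noisy* if $H(t,w)$ contains more than $(w/4)^s/100$ misleading tuples. Given $\mathcal F_x$, their expected number is at most

$$(w/4)^s/400+s(3\Lambda w)^{s-1}\le(w/4)^s/200 .$$

This number depends on $O(w^2)$ answers, each of which affects $O(w^{s-2})$ tuples. McDiarmid's inequality gives

$$\Pr[(t,w)\text{ is noisy}\mid\mathcal F_x]\le e^{-cw^2}.\tag{1}$$

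Third, $y$ is *unlucky at $w$* if, given the errors and the earlier execution, each of its votes is within $w/2$ of $y$ with probability at least $0.9$, yet the median is not. Under this conditioning, these events are independent over $y$ and have probability at most $e^{-k_w/4}$. Using extra coins in the analysis, we enlarge each event so that its conditional probability is exactly $e^{-k_w/4}$. All unlucky events are then mutually independent and independent of the errors.

Call $y$ *faulty at $w$* if it is irregular or unlucky at $w$. Let $v_y$ be the largest scale at which $y$ is faulty, or $0$ if there is none.

**Lemma 2.1.** *Fix the errors and the estimate at the start of round $w$. Suppose that $(t,w)$ is not noisy and that at most $w/w_0$ bad keys have spans meeting $H(t,w)$. Let $y$ be good and not irregular at $w$, with $|y-t|\le(K+8)w$. Then each vote for $y$ is within $w/2$ of $y$ with probability at least $0.9$.*

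*Proof:* Let $\mathcal B$ be the set of these bad keys, so $|\mathcal B|\le\varepsilon w$. The interval $H(t,w)$ contains every point within $(K+2)w$ of $y$. Hence, apart from keys in $\mathcal B$, the set $U$ contains all keys within $(K-2)w$ of $y$ and no key farther than $(K+2)w$ from $y$. Since $w\le2m$, it follows that $w/4\le|U|\le3Kw$.

For $0\le u\le m$ put

$$\Psi(u)=|\{z\in U:z\le u\}|,\qquad \Phi(u)=\sum_{z\in U,\ z\le u}\xi_y(z).$$

Only keys in $\mathcal B$ can make $a+\Psi(y)$ differ from $y$. Thus $|a+\Psi(y)-y|\le\varepsilon w$. We claim that

$$|\Psi(u)-\Psi(y)|\ge w/4\quad\Longrightarrow\quad\Phi(u)-\Phi(y)\ge4\varepsilon w.\tag{2}$$

The hypothesis implies $|u-y|\ge w/4$. If $|u-y|\le(K-2)w$, then

$$\Phi(u)-\Phi(y)\ge f_y(u)-\varepsilon w\ge\lambda w/4-\varepsilon w=4\varepsilon w.$$

Otherwise, the first $(K-2)w$ steps from $y$ towards $u$ contribute at least $6w-\varepsilon w$. The remaining steps involve at most $4w+1+\varepsilon w$ keys of $U$. This proves (2).

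Let $\hat\Psi,\hat\Phi$ be the corresponding sums over the sample, multiplied by $|U|/s$. Apply DKW to the sets $\{z\le u\}$, $\{z\le u:\xi_y(z)=1\}$ and $\{z\le u:\xi_y(z)=-1\}$. For large $s$, with probability at least $0.95$, both $|\hat\Psi-\Psi|$ and $|\hat\Phi-\Phi|$ are everywhere at most $\varepsilon w$.

The sample meets $\mathcal B$ or repeats a key with probability at most $4(s+s^2)/w_0\le0.04$. It is a misleading tuple in $H(t,w)$ with probability at most $0.01$. So with probability at least $0.9$, both approximations hold and the sample consists of distinct keys and is not misleading. Assume this.

The computed order contradicts no more answers than the true order. At least half of its inverted pairs are therefore answered wrongly, so it has fewer than $(\eta s)^2$ inversions. A prefix containing $k$ keys outside the true prefix of the same length causes at least $k^2$ inversions. Thus corresponding prefix sums of $\xi_y$ in the two orders differ by at most $2\eta s$.

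Let $u$ be the $j$-th smallest sampled key, or $0$ if $j=0$. The choice of $j$ gives

$$\hat\Phi(u)\le\hat\Phi(y)+4\eta|U|\le\hat\Phi(y)+\varepsilon w.$$

Hence $\Phi(u)-\Phi(y)\le3\varepsilon w$, and (2) gives $|\Psi(u)-\Psi(y)|<w/4$. The vote equals $a+\lceil\hat\Psi(u)\rceil$, which is within $w/4+2\varepsilon w+1\le w/2$ of $y$. ∎

**Lemma 2.2.** *There are light variables $Z_0,\dots,Z_m$ such that, whenever the input of Refine is $W$-accurate, its output is $3W$-accurate and satisfies*

$$\operatorname{err}(t)\le Z_t,\qquad|r(y)-y|\le\max(Z_y,3v_y)$$

*for all $t$ and $y$. The variable $Z_t$ is determined by the errors among, and the unlucky events of, the keys within $O(W)$ of $t$.*

*Proof:* The $3W$-accuracy follows from clipping. Let $X_t$ be the set of keys $y$ that are faulty at some scale $w$ with $y\in H(t,w)$. Let $N_t$ be the largest scale $w$ for which $(t,w)$ is noisy, or $0$. Let $w_t^*$ be the least power of two that is at least $\max(w_0(1+|X_t|),N_t)$. Put $Z_t=7w_t^*$. This variable has the stated dependence.

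By (1), $N_t$ is light. To treat $X_t$, count separately the keys that enter it by irregularity on the right ($u>y$), by irregularity on the left, and by being unlucky. Different keys use disjoint sets of comparisons on their right, and likewise on their left. So, given $\mathcal F_x$, each of the three counts is a sum of independent indicators. Apart from the indicator of $x$, their total mean is

$$\sum_wO(w)\left(e^{-cw}+e^{-k_w/4}\right)=O(1).$$

Hence $|X_t|$ and $Z_t$ are light.

We now prove the following by downward induction on the scales $w\ge w_t^*$.

> $(*)$ If $y$ is bad at the start of round $w$ and its span then meets $H(t,w)$, then $y$ is faulty at some scale $v>w$ with $y\in H(t,v)$. In particular, $y\in X_t$.

No key is bad at scale $W$. For $w<W$, let $v$ be the smallest scale above $w$ at which $y$ is good. All later estimates of $y$ are within $3v$ of $y$. Therefore

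$$|y-t|\le3v+\Lambda v/2=(K+8)v,$$

and in particular $y\in H(t,v)$. By induction, at most $|X_t|\le v/w_0$ keys that are bad at scale $v$ have spans meeting $H(t,v)$. Also, $(t,v)$ is not noisy, since $v>N_t$. If $y$ were not faulty at $v$, Lemma 2.1 would put its median vote within $v/2$ of $y$. Clipping to an interval that contains $y$ preserves this. Then $y$ would be good at scale $v/2$, a contradiction. This proves $(*)$.

Put $w=w_t^*$ and consider a key counted by the final $\operatorname{err}(t)$. If $w<W$, its span at the start of round $w$ came within $2w$ of $t$. By $(*)$, it lies in $X_t$ or its final error is at most $3w$. If $w\ge W$, every final error is at most $3w$. In both cases, $\operatorname{err}(t)\le|X_t|+6w\le Z_t$.

Finally, let $w=\max(w_y^*,v_y)$. If $w<W$, then $(*)$ with $t=y$ shows that $y$ is good at scale $w$. So its final error is at most $3w$, which also holds if $w\ge W$. ∎

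For $t$ outside $[0,m]$ we have $\operatorname{err}(t)=0$, and we put $Z_t=0$.

## 3 Testing the Estimates

We next identify the few keys whose estimates may be far off. Let $\beta>0$ be a small constant, to be fixed in Section 5, and put

$$\kappa=\beta L,\qquad h=\frac L{\ln(q/p)}+3\kappa,\qquad b=\left\lceil\frac{h+5\kappa}{q-p}\right\rceil.$$

Then

$$b+2\kappa\le\frac LJ+\frac{10\beta L}{q-p}+1.\tag{3}$$

**The algorithm.** Let $r$ be the output of Refine, extended by $r(z)=z$ for integers outside $\{1,\dots,m\}$. Define $g_y$ by

$$g_y(u)-g_y(u-1)=\sum_{z:\,r(z)=u}\xi_y(z).$$

The algorithm needs only differences of $g_y$. For the analysis we normalize $g_y(0)=f_y(0)$, which gives

$$|g_y(u)-f_y(u)|\le\operatorname{err}(u).\tag{4}$$

A key $y$ with $t=r(y)$ *passes* if both $g_y(t+b)-g_y(t)$ and $g_y(t-b)-g_y(t)$ are at least $h$. Otherwise it *fails*.

**Analysis.** Call $y$ *suspicious* if $v_y>\kappa/3$, or if one of $f_y(y+b)$ and $f_y(y-b)$ is less than $(q-p)b-\kappa$.

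**Lemma 3.1.** *Let $W\le\ell^{13}$. The number of suspicious keys in any fixed set of at most $\ell^{20}$ keys is light. Outside an event of probability $o(\delta m/n)$, the following hold whenever the input of Refine is $W$-accurate.*

1. *All $Z_t$ are at most $\kappa$, and every interval of at most $\ell^{20}$ keys contains at most $\kappa$ suspicious keys.*
2. *Every key $y$ that is not suspicious passes and has $|r(y)-y|\le\kappa$.*
3. *Every key $y$ that passes has $|r(y)-y|\le b$.*
4. *Testing all keys takes $O(mL)$ time. Apart from $O(L)$ pairs per suspicious key, it compares only pairs whose ranks differ by at most $b+2\kappa$.*

*Proof:* Given $\mathcal F_x$, a key $y\ne x$ is suspicious with probability $\exp(-\Omega(\ln^2L))$. Split the causes into comparisons on the right, comparisons on the left, and unlucky events, as in Lemma 2.2. This proves lightness. Statement 1 is therefore overwhelming, and we assume it.

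If $y$ is not suspicious, Lemma 2.2 gives $|t-y|\le\kappa$ for $t=r(y)$. The steps of $f_y$ have size at most one. So (4) yields

$$g_y(t\pm b)-g_y(t)\ge f_y(y\pm b)-4\kappa\ge(q-p)b-5\kappa\ge h.$$

This is statement 2.

For statement 3, fix $y$ and $t\in[1,m]$ with $t+b<y$. Then $f_y(t+b)-f_y(t)$ is a sum of independent signs $\sigma$, each positive with probability at most $p$. Each has $\mathbf E[(q/p)^\sigma]\le1$. If $y$ passes with $r(y)=t$, this sum is at least $h-2\kappa$. By Markov's inequality, the sum is that large with probability at most

$$(p/q)^{h-2\kappa}=(\delta/n)(p/q)^{\kappa}.$$

The case $t-b>y$ is symmetric. Take a union bound over the $O(mW)$ pairs with $|t-y|\le3W$. The total is $o(\delta m/n)$, because $(p/q)^\kappa=n^{-\Omega(1)}$.

For statement 4, the test compares only keys whose estimates differ by at most $b$. By statement 1, each key belongs to at most $2b+1+2\kappa$ such pairs. The claim about ranks follows from statement 2. ∎

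## 4 Searching for Coarse Positions

In this section we compute a polylogarithmically accurate estimate for all $n$ keys. Call a pair *short* if its ranks in the whole input differ by at most $b+2\kappa$. By (3), there are only about $nL/J$ short pairs, and we will pay for all of them. It therefore suffices to count the other comparisons.

**Lemma 4.1.** *Let $\theta\in\{1,\dots,n\}$ be unknown. Suppose that each question "$\theta\le i$?" is answered wrongly with probability at most $p$, given all earlier answers. After $o(n)$ preprocessing, independent of $\theta$, one can find $\theta$ with at most $(1+\beta)(\ln n)/I$ questions, in $O(\log n)$ time, with error probability $\exp(-\Omega(\sqrt{\log n}))$.*

*Proof:* Choose a rational $\bar p\in(p,1/2)$ such that, with $\bar q=1-\bar p$,

$$\bar I:=\ln2+\bar p\ln\bar p+\bar q\ln\bar q>I/(1+\beta).$$

Put $j=\lceil2/\bar I\rceil$, $B=\lceil n^{1/j}\rceil$ and $N=\lceil(\ln B)/\bar I\rceil$. We determine the $j$ base-$B$ digits of $\theta-1$, starting with the most significant. Regard each digit as an integer in $(0,B]$. Once the earlier digits are known, a threshold question about the next one is a question of the allowed form.

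Give every real point of $(0,B]$ weight $1$. Then, $N$ times, ask whether the digit is at most the weighted median. Multiply the weights of the points consistent with the answer by $\bar q$, and all other weights by $\bar p$. Each step halves the integral of the weight, so it ends at $B2^{-N}$.

A point contradicted at most $\bar pN$ times has final weight at least

$$\bar p^{\bar pN}\bar q^{\bar qN}=e^{\bar IN}2^{-N}\ge B2^{-N}.$$

Such points therefore form at most $N+1$ half-open intervals of total length at most $1$. These contain at most $N+1$ integers. By Azuma's inequality, the true digit is among them except with probability $e^{-\Omega(N)}$. Find it by binary search, taking the majority of $\lceil\sqrt N\rceil$ answers at each step.

The total number of questions is $(\ln n)/\bar I+o(\log n)$. Since $N\le\frac12\ln n+O(1)$, the decision tree and its candidate lists can be precomputed in time $2^N\operatorname{poly}(N)=o(n)$. ∎

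**The algorithm.** Make each key a *pivot* independently with probability $\ell^{-4}$. Run Refine from scratch on the set $P$ of pivots, with $k_w=\ell^2$, and call the result $r_P$.

Let $\nu(x)$ be the number of pivots that are at most $x$. The *cell* of $x$ is $\theta(x)=1+\lfloor\nu(x)/\ell^8\rfloor$. For $1\le i\le|P|/\ell^8$, *fence $i$* consists of the pivots $z$ with $|r_P(z)-i\ell^8|\le2\ell^2$. For a non-pivot $x$, we answer "$\theta(x)\le i$?" by asking whether $x$ is smaller than a member of fence $i$. For other values of $i$ the answer is known. We use two searches for $\theta(x)$.

- The *fast search* applies Lemma 4.1, using for each question a fence member not yet compared with $x$.
- The *slow search* is a binary search that takes a majority over $\ell^2$ fixed members of each fence it visits. It costs $O(\ell^3)$.

**Coarse.**

1. Give each pivot $z$ the label $1+\lfloor r_P(z)/\ell^8\rfloor$. Label every other key by the fast search. *Bucket $i$* is the set of non-pivots given label $i$ in this step.
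2. If a bucket has more than $6\ell^{12}$ keys, relabel all of them by the slow search.
3. In every other nonempty bucket $i$, do the following.
   - Run Refine from scratch and test all keys. Relabel the failing keys by the slow search.
   - Scan the passing keys by increasing estimate, relabeling each by the slow search, until some key $u$ keeps label $i$ or no keys remain. If $u$ exists, continue through all estimates up to $r(u)+2b$.
   - Perform the symmetric scan by decreasing estimate.
4. Sort all keys by label and return their positions.

**Lemma 4.2.** *With probability $1-o(\delta)$, Coarse, including the work on the pivots, takes $O(n\log n)$ time and returns a $9\ell^{12}$-accurate estimate. On the same event, it compares at most $(1+\beta)(n\ln n)/I+o(n\log n)$ pairs that are not short.*

*Proof:* It is overwhelming that $|P|=\Theta(n/\ell^4)$ and that any $\ell^6$ consecutive keys contain at least $\ell^2/2$ pivots. Then there are $O(n/\ell^{12})$ cells, each with at most $3\ell^{12}$ keys. It is also overwhelming that no pivot is faulty at a scale above $\ell^2/3$. By Lemma 2.2, we may therefore assume that $r_P$ is $\ell^2$-accurate. Computing it costs $O(|P|\ell^3)=o(n)$. Condition on such $P$ and $r_P$.

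*The searches.* Fence $i$ has at least $\ell^2$ members, and each satisfies $|\nu(z)-i\ell^8|\le3\ell^2$. Say that $x$ is *near* fence $i$ if $|\nu(x)-i\ell^8|\le3\ell^2$. A key is near at most one fence. If $x$ is not near fence $i$, a correct comparison with any member answers "$\theta(x)\le i$?" correctly.

Comparisons involving non-pivots are independent of our conditioning. It is thus overwhelming that every non-pivot obtains the correct majority at every fence it is not near. Then the slow search always returns a label within one of $\theta(x)$, and it returns $\theta(x)$ if $x$ is near no fence.

Call a non-pivot *stray* if it is near a fence or its fast search is wrong. Each fence has $O(\ell^6)$ keys near it. For keys near no fence, Lemma 4.1 applies, and different fast searches use disjoint comparisons. Hence it is overwhelming that there are $O(n/\ell^6)$ stray keys.

*Accuracy.* The buckets are independent of the errors among non-pivots. So the conclusions of Lemma 3.1 hold in all buckets of step 3, with probability $1-o(\delta)$.

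Consider a key of bucket $i$ that is never relabeled. It passes, and its estimate exceeds $r(u)+2b$. By statement 3 of Lemma 3.1, it is larger than $u$. Similarly, it is smaller than the key $u'$ found by the other scan. The cells of $u$ and $u'$ are within one of $i$, so its cell is too.

Thus every final label, including those of the pivots, is within one of the true cell. Two keys inverted in step 4 have cells differing by at most two. The result is therefore $9\ell^{12}$-accurate.

*Cost.* More than half of the keys in a bucket of step 2 are stray. In a bucket of step 3, at most $\kappa$ keys fail, and each scan visits only stray keys and $O(\ell)$ others. So there are $O(n/\ell^6)$ slow searches, costing $o(n)$ in total. Refining the buckets costs $O(n\log^3\ell)=o(n\log n)$. The fast searches and the tests take $O(n\log n)$ time. The fast searches compare at most $(1+\beta)(n\ln n)/I$ pairs.

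It remains to count the tested pairs that are not short. Suspicious keys account for $O(\ell^2)$ pairs per bucket. Every other tested pair has rank distance at most $b+2\kappa$ within its bucket. Such a pair is short unless it spans a *break*, that is, two consecutive keys of the bucket that are not consecutive in the input.

The number of breaks is at most twice the number of pivots and stray keys, plus the number of cells. This is $O(n/\ell^4)$. Each break is spanned by $O(\ell^2)$ of the pairs in question. Altogether, $o(n)$ tested pairs are not short. ∎

## 5 Sorting

**The algorithm.** Let $D=\lceil D^*\rceil+C_0$, where $C_0$ is a large integer constant. Let $W$ be the power of two in $[9\ell^{12},18\ell^{12})$.

**BalancedSort.**

1. Run Coarse. Apply Refine to its result with parameter $W$, obtaining $r$. Test all keys.
2. If $x$ passes, put $\hat r(x)=r(x)$.
3. If $x$ fails, let $V=[r(x)-4W,r(x)+4W]$. With $\min\emptyset=\infty$, let $\hat r(x)$ be the least integer $t$ such that
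$$\min\{g_x(u):u\in V,\ u\le t-D\}\ \le\ \min\{g_x(u):u\in V,\ u>t+D\}.$$
4. Output the keys in order of $\hat r$, breaking ties arbitrarily.

**Analysis.** In step 3 we have $t=\hat r(x)\in V$. The defining inequality fails at $t-1$ and holds at $t$. This gives two properties.

- **(R)** Some $u\ge t+D$ has $g_x(u)\le g_x(v)$ for all $v\in V$ with $v<t-D$.
- **(L)** Some $u\le t-D$ has $g_x(u)\le g_x(v)$ for all $v\in V$ with $v>t+D$.

We also need one estimate for random walks.

**Lemma 5.1.** *Let $S$ be a sum of $N\ge1$ independent signs, each positive with probability at least $q$. Then $\mathbf E[(p/q)^{S^+}]=O(\rho^N/\sqrt N)$.*

*Proof:* By monotonicity, we may assume that each sign is positive with probability exactly $q$. Binomial coefficients of order $N$ are at most $2^N/\sqrt N$, so

$$\Pr[S=j]\le\rho^NN^{-1/2}(q/p)^{j/2}.$$

The expectation is therefore at most $\rho^NN^{-1/2}\sum_{j\in\mathbb Z}(p/q)^{|j|/2}$. ∎

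**Theorem 5.1.** *Fix $p\in(0,1/2)$ and $A,\gamma>0$. Let $n$ be sufficiently large and $n^{-A}\le\delta\le1/2$. Suppose that comparisons have independent persistent errors, each of probability at most $p$. There is a randomized algorithm that, given these parameters, always takes $O(n\log n)$ time and compares at most $(1+\gamma)Q^*$ pairs. With probability at least $1-\delta$, its output has maximum dislocation at most $D^*+O(1)$ and total dislocation $O(n)$.*

*Proof:* Strict convexity of the exponential function gives

$$\rho=q\sqrt{p/q}+p\sqrt{q/p}>e^{-J/2},$$

that is, $J>\ln(1/(4pq))$. By (3), we can fix $\beta$ so small that, for large $n$,

$$b+2\kappa<D^*\quad\text{and}\quad(1+\beta)\frac{n\ln n}I+n(b+2\kappa)\le(1+\gamma/2)Q^*.$$

Let $\mathcal G$ be the event that the conclusions of Lemma 4.2 hold, and that those of Lemma 3.1 hold for the final call of Refine. It has probability $1-o(\delta)$. Below, $Z_t$ and the suspicious keys refer to this final call.

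*Cost.* On $\mathcal G$, only $O(n/\ell^{19})$ keys fail. Using prefix and suffix minima, step 3 takes $O(W)$ time for each of them, hence $o(n)$ in total. The final call of Refine costs $O(n\log^3\ell)$. The test takes $O(nL)$ time and compares $o(n)$ pairs that are not short. There are at most $n(b+2\kappa)$ short pairs.

Both resource bounds therefore hold on $\mathcal G$. We make them unconditional by stopping with an arbitrary output if either is about to be exceeded.

*Maximum dislocation.* Let $F_x$ be the number of suspicious keys within $20W$ of $x$. It is light, and it is at most $\kappa$ on $\mathcal G$. On $\mathcal G$, the maps $r$ and $\hat r$ differ only on suspicious keys, and both are within $7W$ of the true ranks. So, with $t=\hat r(x)$, the output position of $x$ satisfies

$$\min(t,n)-Z_{t-1}-F_x\ \le\ \operatorname{pos}(x)\ \le\ \max(t,0)+Z_t+F_x.\tag{5}$$

In particular, a passing key has dislocation at most $b+2\kappa<D$.

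Suppose that $\mathcal G$ holds and that a failing key has $\operatorname{pos}(x)>x+D$. Since $2\kappa<D$, (5) gives $t>x$ and

$$k(t):=(x+D+1-t)^+\le Z_t+F_x.$$

Put $v=x-k(t)$. Then $v<t-D$. Also $v\in V$, because $V$ contains $[x-W,x+W]$. By (R) and (4), some $u\ge t+D$ satisfies

$$f_x(u)\le f_x(v)+Z_u+Z_v\le k(t)+Z_u+Z_v.$$

Consequently, there exist integers $t>x$ and $u\ge t+D$ with

$$Y_{t,u}:=Z_t+Z_u+Z_{x-k(t)}+F_x\ \ge\ \max\bigl(k(t),f_x(u)^+\bigr).\tag{6}$$

We bound the probability of (6) for fixed $t,u$, without conditioning on $\mathcal G$. The variable $Y_{t,u}$ is light, and $f_x(u)$ is determined by $\mathcal F_x$. Markov's inequality with $\alpha=2\ln(q/p)$ gives

$$\Pr[(6)\mid\mathcal F_x]=O\bigl((p/q)^{k(t)+f_x(u)^+}\bigr).$$

Take expectations using Lemma 5.1. Then sum over $u$ and over $t=x+D+1+i$. The total is at most a constant times

$$\sum_{t>x}(p/q)^{k(t)}\sum_{u\ge t+D}\frac{\rho^{u-x}}{\sqrt D}
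=O\!\left(\frac{\rho^{2D}}{\sqrt D}\sum_{i\in\mathbb Z}\rho^i(p/q)^{(-i)^+}\right)
=O\!\left(\frac{\rho^{2D}}{\sqrt D}\right).$$

The last series converges because $p/q<2p<\rho<1$.

If instead $\operatorname{pos}(x)<x-D$, then (5) gives $t<x$ and $k:=(t+D+1-x)^+\le Z_{t-1}+F_x$. Apply (L) with $v=x+k$. Now $f_x(u)$ is a sum of $x-u-1\ge D$ signs, and the same calculation gives the same bound.

Summing over $x$, the probability that $\mathcal G$ holds and some dislocation exceeds $D$ is

$$O\bigl(n(4pq)^D/\sqrt D\bigr)=O\bigl(\delta\,(4pq)^{C_0}\bigr),$$

since $(4pq)^{D^*}=\delta\sqrt L/n$. The hidden constant does not depend on $C_0$. We choose $C_0$ to make this probability at most $\delta/2$.

*Total dislocation.* Sorting by $\hat r$ minimizes $\sum_x|\operatorname{pos}(x)-\hat r(x)|$ over all permutations. Moreover, $\sum_x|r(x)-x|=\sum_t\operatorname{err}(t)$. On $\mathcal G$, the total dislocation is therefore at most

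$$2\sum_x|\hat r(x)-x|\le2\sum_{t=0}^n\min(Z_t,\kappa)+O(Wn/\ell^{19}).$$

The last term is $o(n)$, and each summand has mean $O(1)$. By Lemma 2.2, the sum splits into $O(W)$ residue classes, each consisting of independent terms. Applying Hoeffding's inequality to each class shows that a bound of $O(n)$ is overwhelming.

The overall failure probability is at most $\delta/2+o(\delta)\le\delta$. ∎

## 6 Lower Bounds

In this section every error probability equals the fixed $p\in(0,1/2)$, and $n^{-A}\le\delta\le1/2$. The assignment $\pi$ of ranks to keys is uniformly random. A run *succeeds* if its maximum dislocation is at most $d$. We consider any algorithm that succeeds with probability at least $1-\delta$. By averaging, we may assume that it is deterministic and never repeats a pair. Its sequence $\tau$ of answers then determines its questions and its output.

Let $\Delta=2d+2$. For $1\le i\le n-\Delta$, let $N_i$ be the number of comparisons made between the key of rank $i$ and the keys of ranks $i+1,\dots,i+\Delta$. Let $S_i$ be the number of correct answers among these, minus the number of wrong ones.

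**Lemma 6.1.** $\ \mathbf E\bigl[\mathbf 1_{\rm success}\sum_i(p/q)^{S_i}\bigr]\le\delta$.

*Proof:* Let $\pi^i$ arise from $\pi$ by moving the key of rank $i$ to rank $i+\Delta$. The keys it passes each move down by one. Then

$$\Pr[\pi^i,\tau]=\Pr[\pi,\tau]\,(p/q)^{S_i}.$$

Suppose that $(\pi,\tau)$ succeeds. With respect to $\pi^i$, the moved key has dislocation at least $d+2$, and every other key has dislocation at most $d+1$. Hence $(\pi^i,\tau)$ fails. It also identifies the moved key, and so determines $\pi$ and $i$. Summing over all successful $(\pi,\tau)$ and all $i$ therefore counts each failing outcome at most once. ∎

**Theorem 6.1.** *Under the assumptions of this section, $d\ge D^*-O(1)$, regardless of the running time and the number of comparisons.*

*Proof:* We may assume that $d\le L/\ln(1/(4pq))$ and that the algorithm compares all pairs. The $S_i$ then depend on disjoint sets of errors. So $X=|\{i:S_i=0\}|$ is binomial, with mean

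$$\mu=(n-\Delta)\binom\Delta{\Delta/2}(pq)^{\Delta/2}=\Omega\bigl(n(4pq)^d/\sqrt L\bigr).$$

Lemma 6.1 and the Cauchy–Schwarz inequality give

$$\mu\le\delta+\mathbf E[\mathbf 1_{\rm failure}X]\le\delta+\sqrt{\delta(\mu+\mu^2)}\le\delta+\sqrt{\delta\mu}+\mu/\sqrt2.$$

Thus $\mu\le20\delta$. Taking logarithms proves the theorem. ∎

**Theorem 6.2.** *Under the assumptions of this section, suppose that $d=n^{o(1)}$ and that the algorithm never makes more than $Q$ comparisons. Then $Q\ge(1-o(1))Q^*$.*

*Proof:* We may assume $Q\le Q^*=O(n\log n)$. Divide the ranks into consecutive blocks of size $M=\Delta\lceil\ln n\rceil=n^{o(1)}$, the last one possibly smaller. A comparison is *inner* if its keys lie in one block, and *outer* otherwise. Fix any small $\beta>0$. We bound the two kinds separately.

*Inner comparisons.* Call $i$ *weak* if $S_i\le(1-\beta)L/\ln(q/p)$. A weak index has $(p/q)^{S_i}\ge(\delta/n)e^{\beta L}$. By Lemma 6.1, the probability of succeeding with at least $\beta n$ weak indices is at most $e^{-\beta L}/\beta=o(1)$.

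Given $\pi$, the difference $S_i-(q-p)N_i$ is the final value of a martingale, and its second moment is at most $\mathbf E[N_i\mid\pi]$. Since $\sum_iN_i\le Q$, we obtain

$$\mathbf E\sum_i|S_i-(q-p)N_i|\le\sqrt{nQ}=O(n\sqrt L).$$

Hence this sum is $o(nL)$ with probability $1-o(1)$.

For all but $o(n)$ indices $i$, the ranks $i$ and $i+\Delta$ lie in one block. Add up $N_i$ over those of these indices that are not weak. This shows that, outside an event of probability $o(1)$, every successful run makes at least $(1-3\beta)nL/J$ inner comparisons.

*Outer comparisons.* Let $N$ be their number, and let $R$ be the number answered wrongly. The martingale value $R-pN$ has second moment at most $Q$. So $R\ge pN-n$ with probability $1-o(1)$. Consider successful outcomes that satisfy this inequality and have $N\le N_0:=(1-\beta)(n\ln n)/I$. For these, the outer answers contribute to $\Pr[\tau\mid\pi]$ the factor

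$$p^Rq^{N-R}\le2^{-N}e^{IN_0+O(n)}.$$

Associate a *hint* with $(\pi,\tau)$. It records the position of each key within its block. It also records the set $T$ of times at which an inner comparison joins two components of the graph of earlier inner comparisons. Since $|T|<n$, the number of hints is at most

$$M^n\sum_{j\le n}\binom Qj=e^{o(n\log n)}.$$

Each hint $\chi$ defines a probability distribution $\mu_\chi$ on answer sequences, as follows. Run the algorithm. Treat a comparison as inner if its time lies in $T$, or if its keys are connected by earlier comparisons treated as inner. Answer it according to the recorded positions, with ties broken arbitrarily, and flip the answer with probability $p$. Answer all other comparisons by fair coins.

If $\chi$ is the hint of $(\pi,\tau)$, then by induction along $\tau$, exactly the inner comparisons are treated as inner. For the outcomes under consideration, this gives

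$$\Pr[\tau\mid\pi]\le e^{IN_0+O(n)}\mu_\chi(\tau).$$

For each $\tau$, at most $(2d+1)^n$ assignments $\pi$ succeed. The total probability of these outcomes is thus at most

$$\frac{(2d+1)^n}{n!}\,e^{IN_0+O(n)}\sum_\chi\sum_\tau\mu_\chi(\tau)\le e^{-(\beta-o(1))n\ln n}.$$

The algorithm succeeds with probability at least $1/2$. So some run makes both at least $(1-3\beta)nL/J$ inner comparisons and more than $N_0$ outer comparisons. Therefore $Q\ge(1-3\beta)Q^*$ for large $n$, and $\beta$ was arbitrary. ∎
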